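# Who Pays for Shared Data? Tight Bounds for a Generative AI Competitor with Overlapping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A content firm may give data to a generative AI (GenAI) competitor to keep it from buying expert data. Taitler, Madmon, Tennenholtz and Ben-Porat showed that, in their main model with one expert source, such a deal benefits both sides only at a non-positive price. We determine how far this conclusion extends when there are $k$ experts with overlapping catalogs. We assume that the firm holds every topic, some expert is worth buying, GenAI has no storage cap, and the unit price is below the firm's reward per user.

If the experts' overlap graph is bipartite, the conclusion survives. If the graph has fractional chromatic number $\chi>2$, a Pareto-improving price can reach a $1-2/\chi$ fraction of GenAI's reward per user and can never exceed it. This is tight for every graph. We also show that at positive prices the firm keeps at least a $k/\lfloor (k+1)^2/4\rfloor$ fraction of the traffic that the one-expert formula predicts. This is tight for every $k$. The price bound and its tight examples persist under a storage cap, provided GenAI's reward per user is at least the firm's.

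## 1 Introduction

A GenAI platform can license content from a publisher with whom it competes for users, or it can commission content from outside experts. The second option gives the publisher a reason to cooperate. Shared data makes expert data partly redundant, and a platform that stops buying may end up knowing less.

Taitler et al. [1] model this as a Stackelberg game between *Firm* and *GenAI*. In their deterrence equilibrium, Firm shares just enough to stop all purchases. The shared data is then worth exactly as much to GenAI as the option of buying from the expert, so any positive price leaves GenAI worse off than with no deal. Firm keeps traffic whose value to GenAI equals the expert's whole bill.

In practice, a platform chooses among many vendors whose catalogs overlap. Firm must make each of them unattractive, although GenAI would have used only some. We ask how much this changes who pays, and how much traffic Firm can keep.

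**Our Contribution.** We extend the multiplicative traffic function of [1] to many topics and $k$ experts. Two experts are adjacent in the *overlap graph* if their catalogs share a topic. GenAI's *stand-alone loss* is the traffic it forgoes without a deal, plus its spending on experts measured in units of traffic. Write $r^f$ and $r^g$ for the two players' rewards per user.

**Theorem 1** (informal version of Theorems 3 and 4). *Suppose that Firm holds every topic, GenAI has no storage cap, some expert is worth buying, and the unit price satisfies $0<m<r^f$.*

- *A Pareto-improving price is at most $(1-2/\chi)r^g$, where $\chi$ is the larger of $2$ and the fractional chromatic number of the overlap graph. This is tight for every graph.*
- *Firm's equilibrium traffic is at least $k/\lfloor (k+1)^2/4\rfloor$ times the stand-alone loss. This is tight for every $k$.*

Thus both one-expert conclusions hold with two experts, and both can fail with three. With many experts, GenAI may be willing to hand almost all its revenue to Firm. Two further results delimit the effect.

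- **Catalogs for which GenAI never pays (Proposition 1).** These are exactly the catalogs with a balanced incidence matrix.
- **Bounded storage (Proposition 2).** The examples attaining the price bound also work under the storage cap of [1]. The upper bound holds under the cap if $r^g\ge r^f$ or the graph is bipartite.

**Related Work.** The closest work is [1]. Its appendix obtains positive Pareto-improving prices by reducing the redundancy between Firm's data and the expert's. We keep the redundancy of its main model, so our effect has a different cause. Sharing in order to discourage a rival's investment goes back to Gallini [2]. Other studies of data sharing between competitors include [3, 4, 5, 6].

Our equilibrium is described by a covering linear program, of the kind that describes the core in cost sharing [7, 8]. Singh [9] proved that the vertex cover relaxation of a graph has integrality gap $2-2/\chi$. We borrow his use of an optimal fractional clique to build tight instances. When each topic belongs to two catalogs, our price bound is a close relative of his result. His upper bound uses half-integrality, which fails for general catalogs, so we need a different rounding.

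The constant $\lfloor (k+1)^2/4\rfloor/k$ is due to Balas [10]. He proved that it is the sharp ratio between optimal integer and fractional covers with $k$ sets. His problem requires every element to be covered and, as we understand it, has unit costs. Our game needs arbitrary costs and arbitrary penalties for uncovered topics. The new part of Theorem 4 is that the same constant holds in this generality.

## 2 Model

**Notations.** There is a finite set $E$ of topics, with user demands $w_e\ge0$ summing to $1$. Expert $j\in[k]$ offers a catalog $E_j\subseteq E$ at cost $c_j>0$. Let $N_e=\{j:e\in E_j\}$. Each $N_e$ is a clique of the overlap graph $H$. The rewards $r^f,r^g$ are positive, and $\bar c_j=c_j/r^g$. We write $z(S)=\sum_{i\in S}z_i$ and $t_+=\max\{t,0\}$.

**Timing and Utilities.** Firm first shares a fraction $\alpha_e\in[0,1]$ of each topic, for a total volume $|\alpha|=\sum_e w_e\alpha_e$. GenAI observes $\alpha$ and buys a fraction $x_j\in[0,1]$ of each catalog. Given the unit price $m$, the utilities of Firm and GenAI are

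$$U=r^fT(\alpha,x)+m|\alpha|,\qquad V=r^g\big(1-T(\alpha,x)\big)-c\cdot x-m|\alpha|.$$

**Traffic Function.** A user goes to Firm when no source has supplied GenAI with the item she wants:

$$T(\alpha,x)=\sum_{e}w_e(1-\alpha_e)\prod_{j\in N_e}(1-x_j).$$

With one topic and one expert, this is the function $(1-\alpha)(1-x)$ of [1].

**Solution Concept.** We study pure subgame perfect equilibria (SPE). As in [1], GenAI buys nothing whenever that is a best response. Other ties are broken arbitrarily. A price is *Pareto improving* if, in some SPE, both players do at least as well as when $\alpha=0$ and GenAI best responds.

**Model Assumptions.** We retain the exogenous price of [1] and GenAI's obligation to accept the shared data. We omit the storage cap $x\le1-\alpha$, which lets Firm block purchases by filling GenAI's storage. This isolates deterrence through incentives. Proposition 2 restores the cap.

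**Example 1.** Let $r^f=r^g=1$. There are three topics of demand $1/3$. Each pair of topics is sold by one expert at cost $1/2$.

1. *No sharing.* GenAI buys one catalog. Then $U=1/3$ and $V=1/6$.
2. *Equilibrium.* For $0<m<1$, Firm shares a quarter of every topic and GenAI buys nothing. Then $U=(3+m)/4$ and $V=(1-m)/4$. Every price in $(0,1/3]$ is Pareto improving.
3. *One expert leaves.* GenAI's utility without a deal is still $1/6$. Firm now deters both remaining experts by sharing half of their common topic, so $V=(1-m)/6$. No price in $(0,1)$ is Pareto improving.

The third expert does not improve GenAI's outside option, but it forces Firm to share more.

## 3 Equilibrium Characterization

GenAI's utility is affine in each $x_j$, so it always has an integral best response. Its utility without a deal is therefore $r^g\pi$, where

$$\pi=\max_{S\subseteq[k]}\Big[w\Big(\bigcup_{j\in S}E_j\Big)-\bar c(S)\Big].$$

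The stand-alone loss is $\Lambda=1-\pi$. A market is *regular* if $\pi>0$.

Suppose Firm withholds $y_e=w_e(1-\alpha_e)$ of topic $e$. To deter purchases, it must leave no catalog worth more than its cost. Define

$$T^*=\max\Big\{\sum_e y_e:\ 0\le y\le w,\ \ y(E_j)\le\bar c_j\ \text{ for all }j\Big\},\qquad D=1-T^*. \tag{1}$$

Thus $D$ is the smallest volume that deters. Linear programming duality gives

$$T^*=\min_{z\ge0}\Phi(z),\qquad \Phi(z)=\bar c\cdot z+\sum_e w_e\big(1-z(N_e)\big)_+ . \tag{2}$$

The minimum is attained in $[0,1]^k$. Minimizing $\Phi$ over $\{0,1\}^k$ gives $\Lambda$. Hence $T^*\le\Lambda$ and $D\ge\pi$. In [1], both $D$ and $\pi$ equal the indifference threshold $1-c/r^g$.

**Theorem 2.**

1. *For every $\alpha$ and every best response $x$, we have $T(\alpha,x)\le T^*$.*
2. *If $0<m<r^f$, an SPE exists, and every SPE has $|\alpha|=D$, $x=0$ and $T=T^*$.*
3. *In a regular market, a price $m\in(0,r^f)$ is Pareto improving if and only if*
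$$m\le\overline m:=r^g\Big(1-\frac{\pi}{D}\Big).$$

The proof is in Appendix A.

## 4 Economic Implications of Overlapping Experts

The proofs for this section are in Appendices B and C.

**Pareto-Improving Prices.** The fractional chromatic number $\chi_f(H)$ is the least total weight on independent sets that gives every vertex weight at least $1$. By duality, it is also the largest total of nonnegative vertex weights that give every independent set weight at most $1$.

**Theorem 3.** *Let $H$ be a graph and $\chi=\max\{2,\chi_f(H)\}$. Every market with overlap graph $H$ satisfies $D\le\frac{\chi}{2}\pi$. Hence every regular one satisfies*

$$\overline m\le\Big(1-\frac2\chi\Big)r^g.$$

*If $H$ has an edge, equality holds in some regular market with overlap graph $H$, for any $r^f$ and $r^g$.*

Taking $r^f\ge r^g$ puts $\overline m$ below $r^f$, so for non-bipartite $H$ the extremal price is itself Pareto improving. Over all markets with $k\ge2$ experts, the largest value of $\overline m$ is $(1-2/k)r^g$.

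The overlap graph does not record which topics the experts have in common. With that information, a classical theorem identifies when GenAI never pays. A $0/1$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column.

**Proposition 1.** *Fix the catalogs. Then $\overline m=0$ for all demands and costs that make the market regular if and only if the topic–expert incidence matrix is balanced.*

**Retained Traffic.** With one expert, Firm keeps traffic $\Lambda$. Let

$$\beta_k=\frac1k\Big\lfloor\frac{(k+1)^2}{4}\Big\rfloor .$$

This equals $(k+2)/4$ for even $k$ and $(k+1)^2/(4k)$ for odd $k$.

**Theorem 4.** *Every market with $k$ experts satisfies $T^*\ge\Lambda/\beta_k$. For every $k$, equality holds in some regular market.*

By Theorem 2(1), no choice of $\alpha$ keeps more than $\Lambda/\beta_k$ in the extremal market. The limit therefore also applies to negative prices and to any payment schedule that depends only on $\alpha$.

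**Bounded Storage.** The *capped game* adds the constraints $x_j\le1-|\alpha|$. With one topic and one expert, it is exactly the game of [1].

**Proposition 2.** *Consider the capped game in a regular market, with $0<m<r^f$.*

1. *If $r^g\ge r^f$, every Pareto-improving $m$ satisfies $m\le\overline m$.*
2. *If $\overline m=0$, as holds for bipartite $H$, then $m$ is not Pareto improving.*
3. *The extremal markets of Theorem 3 can be chosen so that the capped and uncapped games have the same SPE outcomes for all such $m$.*

We do not claim that Firm's traffic is at most $T^*$ in the capped game.

## 5 Sensitivity Analysis

The effects in Example 1 do not need a finely tuned cost. Let every expert cost $c\in(0,2/3)$. Then $T^*=3c/2$, as witnessed by $y_e=c/2$ in (1) and $z_j=1/2$ in (2).

| Cost | $\Lambda$ | $\overline m$ | $T^*/\Lambda$ |
|---|---|---|---|
| $0<c\le1/3$ | $2c$ | $c/(2-3c)$ | $3/4$ |
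| $1/3\le c<2/3$ | $c+1/3$ | $1/3$ | $9c/(6c+2)$ |

Positive Pareto-improving prices exist whenever the experts are worth buying. Cheap experts attain the traffic bound for $k=3$, and expensive experts attain the price bound.

## 6 Conclusions and Future Work

The direction of payment depends on how the outside sources overlap with one another. The fractional chromatic number gives the exact worst-case price, and the number of experts gives the exact worst-case share of traffic.

We have not characterized equilibria at negative prices, where Firm may prefer to let GenAI buy some catalogs. The largest Pareto-improving price in the capped game with $r^f>r^g$ also remains open, as does the case in which Firm lacks some of the experts' data.

## Appendix A. Complete Equilibrium Analysis

**Proof of Theorem 2.** Fix $\alpha$ and let $y_e=w_e(1-\alpha_e)$. GenAI minimizes $\ell(x)=T(\alpha,x)+\bar c\cdot x$. Since $\prod_j(1-x_j)\ge1-\sum_jx_j$,

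$$\ell(x)-\ell(0)\ge\sum_jx_j\big(\bar c_j-y(E_j)\big), \tag{3}$$

with equality when $x$ has a single nonzero coordinate. So GenAI buys nothing exactly when $y$ is feasible in (1).

*Part 1.* Let $x$ be a best response and put $y'_e=y_e\prod_{j\in N_e}(1-x_j)$. Raising $x_j$ to $1$ changes $\ell$ by $\bar c_j(1-x_j)-y'(E_j)$, which must be nonnegative. Thus $y'$ is feasible in (1), and $T=\sum_ey'_e\le T^*$.

*Part 2.* We always have $T+|\alpha|\le1$. Therefore

$$U\le(r^f-m)T+m\le(r^f-m)T^*+m.$$

Firm attains this value by withholding an optimal solution of (1). Equality requires $T=T^*$ and $T=1-|\alpha|$. The latter means that GenAI's purchases win no traffic. Since costs are positive, $x=0$.

*Part 3.* Firm can choose $\alpha=0$, so it never loses from the deal. GenAI receives $(r^g-m)D$ in equilibrium and $r^g\pi$ without a deal. Since $D\ge\pi>0$, comparing the two gives the claim. ∎

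## Appendix B. Omitted Proofs (Section 4)

### B.1 Proof of Theorem 3

**Upper bound.** By (2), there is $z\in[0,1]^k$ with

$$D=\sum_ew_e\min\{1,z(N_e)\}-\bar c\cdot z.$$

We construct a random set $S$ of experts such that

$$\Pr[j\in S]=\frac{2z_j}{\chi},\qquad \Pr[S\cap K\ne\emptyset]\ge\frac2\chi\min\{1,z(K)\}\quad\text{for every clique }K. \tag{4}$$

The expected value of $w(\bigcup_{j\in S}E_j)-\bar c(S)$ is then at least $2D/\chi$, which proves $\pi\ge2D/\chi$.

Normalizing an optimal fractional coloring gives a random independent set that contains each vertex with probability at least $1/\chi$. Delete vertices at random to obtain an independent set $I$ with $\Pr[j\in I]=1/\chi$ for all $j$. Let $t$ be uniform on $[0,1]$ and independent of $I$. Call $j$ *light* if $z_j\le1/2$ and *heavy* otherwise.

- A light $j$ belongs to $S$ if $j\in I$ **and** $t<2z_j$.
- A heavy $j$ belongs to $S$ if $j\in I$ **or** $t>\theta_j$, where $\theta_j=1-\frac{2z_j-1}{\chi-1}\in[0,1]$.

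A light expert has probability $2z_j/\chi$. A heavy one has probability

$$\frac1\chi+\Big(1-\frac1\chi\Big)\frac{2z_j-1}{\chi-1}=\frac{2z_j}{\chi}.$$

Fix a clique $K$. The events $\{j\in I\}$ for $j\in K$ are pairwise disjoint. There are three cases.

1. $K$ contains two heavy experts. Then $S$ meets $K$ whenever either lies in $I$, which has probability $2/\chi$.
2. $K$ contains a heavy $h$ and a light $i$ with $2z_i>\theta_h$. Every $t$ satisfies $t<2z_i$ or $t>\theta_h$. So $S$ meets $K$ whenever $i\in I$, and also whenever $h\in I$. This again has probability $2/\chi$.
3. Neither holds. Then the events $\{j\in S\}$ for $j\in K$ are pairwise disjoint, and their union has probability $2z(K)/\chi$.

This proves (4).

**Tightness.** Let $H$ have an edge, so $\chi=\chi_f(H)$. Choose weights $\omega_j\ge0$ of total $\chi$ with $\omega(I)\le1$ for every independent set $I$. Deleting isolated vertices does not change $\chi$, so we may give them weight zero.

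Create one topic for each edge, all with the same demand $w_0=1/|E(H)|$. Each expert's catalog consists of its incident edges, so the overlap graph is $H$. Fix $\eta\in(0,1)$. Set $\bar c_j=w_0$ for isolated $j$, and otherwise

$$\bar c_j=w_0\big(\deg(j)-\eta\,\omega_j\big)\ge w_0(1-\eta).$$

Isolated experts have empty catalogs and can be ignored. If a set $S$ of other experts spans $e(S)$ edges, its profit is

$$w\Big(\bigcup_{j\in S}E_j\Big)-\bar c(S)=w_0\big(\eta\,\omega(S)-e(S)\big).$$

Removing an endpoint of a spanned edge increases this profit, because $\eta\omega_j<1$. So an optimal $S$ is independent, and $0<\pi\le w_0\eta$.

Now let $z_j=1/2$ for non-isolated $j$ and $z_j=0$ otherwise. Then $D\ge1-\Phi(z)=w_0\eta\chi/2$. Together with the upper bound, this gives $\pi=w_0\eta$ and $D=w_0\eta\chi/2$. ∎

### B.2 Proof of Proposition 1

We use the following theorem [11, 12]: if $M$ is balanced, every vertex of $\{z\ge0:Mz\ge\mathbf 1\}$ is integral.

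Suppose the incidence matrix $M$ is balanced. Appending an identity matrix preserves balance, since a unit column cannot belong to a forbidden submatrix. Problem (2) minimizes $\bar c\cdot z+w\cdot s$ subject to $Mz+s\ge\mathbf 1$ and $z,s\ge0$. It therefore has an integral optimum. Hence $T^*=\Lambda$ and $\overline m=0$.

Suppose $M$ is not balanced. A forbidden submatrix describes disjoint cycles of odd total length, so some submatrix is the incidence matrix of an odd cycle. Use the tight construction of B.1 on that cycle. Give all other topics demand $0$ and all other experts $\bar c_j=1$. This changes neither $\pi$ nor $D$. An odd cycle has $\chi_f>2$, so $\overline m>0$. ∎

### B.3 Proof of Theorem 4

**Tightness.** Let $d=\lceil(k+1)/2\rceil$. We use the standard covering instance with one topic for each $d$-subset of the experts. All demands equal $w_0=1/\binom kd$, and all $\bar c_j$ equal some $c_0<\min\{w_0,1/k\}$.

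Without a deal, GenAI covers every topic, since an uncovered topic costs more than an expert. This takes exactly $k-d+1$ experts, so $\Lambda=(k-d+1)c_0<1$. Taking $z_j=1/d$ in (2) gives $T^*\le kc_0/d=\Lambda/\beta_k$.

**The bound.** For $k\le2$, Theorem 3 gives $D\le\pi$, so $T^*=\Lambda$. For larger $k$ we use the following lemma, proved in Appendix C. Write $S^c=[k]\setminus S$.

**Lemma 1.** *Let $k\ge3$, $u,v\in\mathbb R^k_{>0}$ and $A,B>0$. For $S\subseteq[k]$ put*

$$P(S)=\big(A-u(S)\big)_+\big(B-v(S^c)\big)_+ .$$

*Suppose every $S$ with $P(S)>0$ is inclusion-maximal among the sets with $u(S)<A$. Then*

$$AB\le\beta_kQ,\qquad\text{where } Q=u\cdot v+\sum_SP(S).$$

We may assume $\Lambda>0$. By (2) and continuity, it suffices to show $\Lambda\le\beta_k\Phi(z)$ for strictly positive $z$.

Let $W_N$ be the total demand of the topics with $N_e=N$, and initially let $v=\bar c$. Then

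$$\Phi(z)=v\cdot z+\sum_NW_N\big(1-z(N)\big)_+,\qquad v(S^c)+\sum_{N\subseteq S}W_N\ge\Lambda\quad\text{for all }S. \tag{5}$$

The left side of the inequality is the loss from buying exactly the experts in $S^c$.

Call $N$ *short* if $z(N)<1$. Process the short sets that are not maximal in order of increasing size. For each such $N$, choose $j\notin N$ with $N\cup\{j\}$ short. Add $W_N$ to both $v_j$ and $W_{N\cup\{j\}}$, and then set $W_N=0$.

Each step preserves the equality in (5), because $1-z(N)=z_j+\big(1-z(N\cup\{j\})\big)$. It preserves the inequalities, because $N\subseteq S$ implies $j\in S^c$ or $N\cup\{j\}\subseteq S$.

At the end, the only short sets with positive weight are maximal. For every short $S$, (5) therefore gives $W_S\ge(\Lambda-v(S^c))_+$. Take $u=z$, $A=1$ and $B=\Lambda$. The hypothesis of Lemma 1 holds, and $Q\le\Phi(z)$. Hence $\Lambda\le\beta_k\Phi(z)$. ∎

### B.4 Proof of Proposition 2

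The cap does not affect the outcome without a deal. Let $\lambda=1-|\alpha|-T\ge0$ be the traffic that GenAI wins through purchases. Then

$$U=r^f-(r^f-m)|\alpha|-r^f\lambda,\qquad V=(r^g-m)|\alpha|+r^g\lambda-c\cdot x.$$

Firm can still deter with volume $D$. Any choice that is at least as good for Firm satisfies

$$|\alpha|+\frac{r^f}{r^f-m}\lambda\le D. \tag{6}$$

*Part 1.* If $r^g\ge r^f$, then $\frac{r^g}{r^g-m}\le\frac{r^f}{r^f-m}$. So (6) gives $V\le(r^g-m)D$, and $V\ge r^g\pi$ requires $m\le\overline m$.

*Part 2.* Here $D=\pi$, so (6) gives $V\le r^g\pi-m|\alpha|-c\cdot x$. A Pareto improvement forces $|\alpha|=0$ and $x=0$. But then $V=0<r^g\pi$.

*Part 3.* In the construction of B.1, choose $\eta$ small enough that $w_0(1-\eta)(1-D)>D$. This is possible because $D=w_0\eta\chi/2$.

Suppose (6) holds and $x\ne0$. Since $\ell$ is affine in each coordinate, any coordinate of a best response that is strictly between $0$ and the cap can be set to $0$ without losing optimality. By the tie-breaking rule, $0$ is not a best response. Hence some $x_j$ equals $1-|\alpha|\ge1-D$. Since $\ell(x)\le\ell(0)$,

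$$\lambda\ge\bar c\cdot x\ge w_0(1-\eta)(1-D)>D,$$

contradicting (6).

So $x=0$ and $|\alpha|\le D<1$. The cap is positive, so the equality case of (3) shows that the withheld vector is feasible in (1). Firm's optimal choices are thus exactly those of the uncapped game. ∎

## Appendix C. Proof of Lemma 1

Order the indices so that $u_i/v_i$ is nondecreasing. Let $L$ be the longest prefix with $u(L)<A$. We write $L-i+j$ for $(L\setminus\{i\})\cup\{j\}$.

### Case I: $P(L)=0$

Here $v(L^c)\ge B>0$, so there is a first index $p$ after $L$. Let $R$ consist of the indices after $p$.

The claim is invariant under scaling $(u,A)$ and $(v,B)$ separately. Scale so that $u_p=v_p=:s$ and $Q=k$. Then $\mu_i:=\min\{u_i,v_i\}$ equals $u_i$ on $L$ and $v_i$ on $R$. Define

$$a=A-u(L)\le s,\qquad b=B-v(R)\le s,\qquad M=\sum_{i=1}^k\mu_i,$$

$$\varepsilon=(s-a)+(s-b),\qquad \delta=s-\varepsilon\le\min\{a,b\}.$$

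**Step 1: a charge for each index.** For $i\in L$, put

$$\kappa_i=u_iv_i+P(L-i+p)=u_iv_i+\big(u_i-(s-a)\big)_+(b-v_i)_+ .$$

For $i\in R$, put

$$\kappa_i=u_iv_i+P(L+i)=u_iv_i+(a-u_i)_+\big(v_i-(s-b)\big)_+ .$$

The first expression is nondecreasing in $v_i$, and the second is nondecreasing in $u_i$. Replacing these variables by $\mu_i$ gives

$$\kappa_i\ge\mu_i^2+(\mu_i-\varepsilon)_+(\delta-\mu_i)_+ . \tag{7}$$

The sets used are distinct, so $k=Q\ge s^2+\sum_{i\ne p}\kappa_i$. Consequently,

$$2(k-M)\ge(s-1)^2+\sum_{i\ne p}(\kappa_i-2\mu_i+1). \tag{8}$$

Every summand is nonnegative by (7). In particular, $M\le k$.

**Step 2: improving $M\le k$.** Let $J\subseteq L\cup R$ have size $n\ge2$. Put $\bar\mu=\mu(J)/n$ and $\rho=n/(n+1)$. We claim

$$M+\rho(\delta-\bar\mu)\le k. \tag{9}$$

We may assume $\xi:=\delta-\bar\mu>0$. Let $\zeta=(\bar\mu-\varepsilon)_+$. We first show

$$\sum_{i\in J}\kappa_i\ge n(\bar\mu^2+\zeta\xi).$$

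If $\zeta=0$, this follows from (7) and convexity. Otherwise $\varepsilon<\bar\mu<\delta$. Then (7) gives $\kappa_i\ge(\varepsilon+\delta)\mu_i-\varepsilon\delta$, and the average of the right side over $J$ is $\bar\mu^2+\zeta\xi$.

By (8), it follows that

$$2(k-M)\ge n(1-\bar\mu)^2+n\zeta\xi+(s-1)^2.$$

Let $t=\min\{\xi,\rho\}$. We have $(s-1)^2\ge2t(s-1)-t^2$, as well as $s=\xi+\bar\mu+\varepsilon\ge\xi+2\bar\mu-\zeta$ and $n\zeta\xi\ge2t\zeta$. Therefore

$$2(k-M)\ge n(1-\bar\mu)^2-4t(1-\bar\mu)+2t\xi+2t-t^2\ge2t\xi+2t-\Big(1+\frac4n\Big)t^2 .$$

If $t=\rho$, then $(1+4/n)t=(n+4)/(n+1)\le2$, so the right side is at least $2\rho\xi$. If $t=\xi\le\rho$, the right side equals

$$\xi\Big(2-\frac{(4-n)\xi}{n}\Big)\ge\xi\Big(2-\frac{2\rho}n\Big)=2\rho\xi.$$

This proves (9).

**Step 3: conclusion.** If $k$ is odd, take $J=L\cup R$, so $\rho=(k-1)/k$. Since $(k-1)\bar\mu+\delta\le M\le k$,

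$$A+B=M+\delta=M+\rho(\delta-\bar\mu)+\frac{(k-1)\bar\mu+\delta}{k}\le k+1.$$

Thus $AB\le(k+1)^2/4=\beta_kQ$.

If $k$ is even, one of $L,R$ has size $n\ge k/2\ge2$. Take it as $J$. If $J=L$, then $\delta=a-(s-b)$ and (9) give

$$\rho A+B=M+\rho(a-\bar\mu)-(s-b)\le M+\rho(\delta-\bar\mu)\le k.$$

If $J=R$, the same computation gives $A+\rho B\le k$. Either way,

$$AB\le\frac{k^2}{4\rho}\le\frac{k(k+2)}4=\beta_kQ.$$

### Case II: $P(L)>0$

Now let $R=L^c$, $a=A-u(L)>0$ and $b=B-v(R)>0$. By hypothesis $L$ is maximal, and $P(L-i)=0$ for every $i\in L$. Hence

$$\sigma_j:=u_j-a\ge0\quad(j\in R),\qquad \tau_i:=v_i-b\ge0\quad(i\in L).$$

The ordering gives $u_iv_j\le u_jv_i$ for $i\in L$ and $j\in R$. We use only these facts. They and the claim are symmetric under exchanging $(u,A,L,a)$ with $(v,B,R,b)$ and replacing each set by its complement. So assume $n:=|L|\ge n':=|R|$. Then $n\ge2$.

Put

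$$Q_L=\sum_{i\in L}u_iv_i,\quad Q_R=\sum_{j\in R}u_jv_j,\quad Z=u(L)v(R),\quad P^*=\sum_{S\ne L}P(S),$$

$$G=\sum_{i\in L}\tau_iu_i+\sum_{j\in R}\sigma_jv_j .$$

Expanding $AB=(u(L)+a)(v(R)+b)$ and using $P(L)=ab$ gives

$$AB=P(L)+P^*+F,\qquad\text{where } F=Z+Q_L+Q_R-G-P^*.$$

Since $\beta_k\ge1$, it suffices to prove $F\le\beta_k(Q_L+Q_R)$.

The ordering implies $u_iv_j\le\sqrt{u_iv_i}\sqrt{u_jv_j}$. By Cauchy–Schwarz,

$$Z\le\sqrt{nn'Q_LQ_R}\le\tfrac12(n'Q_L+nQ_R). \tag{10}$$

**Step 1: exchanging one index for one.** For $i\in L$ and $j\in R$, we have $P(L-i+j)=(u_i-\sigma_j)_+(v_j-\tau_i)_+$. Hence

$$(u_i-\sigma_j)v_j\le P(L-i+j)+\tau_iu_i.$$

Average over $i$ and sum over $j$. Since $n'\le n$, we get $Z/n\le P^*+G$. Therefore

$$F\le\Big(1-\frac1n\Big)Z+Q_L+Q_R. \tag{11}$$

**Step 2: exchanging two indices for one.** For distinct $i,h\in L$ and $j\in R$, we claim

$$(u_i+u_h-\sigma_j)v_j\le P(L-i+j)+P(L-h+j)+P(L-i-h+j)+u_iv_i+\tau_hu_h. \tag{12}$$

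Let $C=u_i+u_h-\sigma_j$. We may assume $C>0$. Put

$$d_i=(u_i-\sigma_j)_+,\qquad d_h=(u_h-\sigma_j)_+,\qquad y^*=\tau_i+v_h=\tau_h+v_i.$$

The left side of (12), minus its three $P$ terms, equals $f(v_j)$, where

$$f(y)=Cy-d_i(y-\tau_i)_+-d_h(y-\tau_h)_+-C(y-y^*)_+ .$$

Since $d_i+d_h\le C$, the function $f$ is nondecreasing up to $y^*$ and nonincreasing afterwards. Thus $f(v_j)\le Cy^*-d_iv_h-d_hv_i$. Also,

$$Cy^*=C\tau_h+Cv_i\le(u_h+d_i)\tau_h+(u_i+d_h)v_i.$$

Together with $\tau_h\le v_h$, this proves (12).

Average (12) over ordered pairs $(i,h)$ and sum over $j$. Each $P$ term receives weight $2/n$ or $2/(n(n-1))$, and both are at most $1$. We obtain $2Z/n\le P^*+G+(n'/n)Q_L$. Therefore

$$F\le\Big(1-\frac2n\Big)Z+\frac knQ_L+Q_R. \tag{13}$$

**Step 3: the case $n-n'\le2$.** Let $\theta=n(n'+2-n)/k$. This equals $1$, $n/k$ or $0$. Combine (11) and (13) with weights $\theta$ and $1-\theta$, and apply the linear bound in (10):

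$$F\le\Big(1+\frac{n'(n-\theta)}{2n}\Big)Q_L+\frac{n+\theta}2Q_R=\frac{n(n'+1)}k(Q_L+Q_R).$$

The integers $n$ and $n'+1$ sum to $k+1$, so the coefficient is at most $\beta_k$.

**Step 4: the case $n-n'>2$.** Put $\Gamma=(k+2)/4\le\beta_k$, $g=k/2-1>0$ and $t=n-k/2-1>0$. Then $n-2=g+t$ and $n'=g-t$, so

$$4n(\Gamma-1)\Big(\Gamma-\frac kn\Big)=g^3+g^2t+2gt\ge(g+t)^2(g-t)=(n-2)^2n'.$$

The left side is positive and $\Gamma>1$, so $\Gamma>k/n$. By (10) and the AM–GM inequality,

$$\Big(1-\frac2n\Big)Z\le2\sqrt{\Big(\Gamma-\frac kn\Big)(\Gamma-1)Q_LQ_R}\le\Big(\Gamma-\frac kn\Big)Q_L+(\Gamma-1)Q_R.$$

Substituting into (13) gives $F\le\Gamma(Q_L+Q_R)$. This completes Case II and the proof of Lemma 1. ∎
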